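Claude

*Autonomous unpublished manuscript*

# A COMPLETE INDICATOR FROM ONE SELF-DUAL EMBEDDING FOR CONIC CONVEX PROGRAMMING

**ABSTRACT**

This paper studies what a single self-dual embedding can reveal about a conic convex program when no constraint qualification holds. Luo, Sturm and Zhang attached an indicator $\theta$ to weakly centered sequences of their embedding. It vanishes under strong duality and is finite under feasibility, but neither converse is true. We obtain both converses, for every closed, pointed convex cone with nonempty interior. To do so, we apply the embedding to an augmented program that involves one fixed ten-dimensional cone, and we require that the path parameter decrease with at most a finite order. Then $\theta$ lies between a positive multiple of the duality gap and the gap itself, where the gap of an infeasible pair is infinite. The same sequence determines both optimal values exactly, as limits superior. After rescaling, it has an optimal solution among its cluster points whenever one exists. These results are asymptotic, and the auxiliary cone is not semialgebraic. We also prove that, over general cones, no augmentation of this kind can dispense with a restriction on the steps, use a semialgebraic auxiliary cone, or replace the limit superior by a limit.

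**KEY WORDS.** conic convex programming, self-dual embedding, duality gap, weak infeasibility, interior point method.

## 1 Introduction

The self-dual embedding of Ye, Todd and Mizuno [17] solves a linear program, or proves it infeasible or unbounded, without a known starting point. For a nonpolyhedral cone, a program may have neither a complementary solution nor a Farkas certificate. The primal-dual pair is then weakly infeasible, or feasible with a positive duality gap, or feasible with zero gap and an unattained optimal value.

Luo, Sturm and Zhang [9, Theorem 6] (see also [10]) studied these three cases through an indicator $\theta$, the limit superior of a ratio of scalar variables of the embedding. They proved that feasibility implies $\theta<\infty$, and that feasibility with zero gap implies $\theta=0$. Their Examples 7–9 show that nothing more can be said in general. In particular, $\theta=0$ occurs in all three cases.

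Later methods resolve the ambiguity by solving further problems. De Klerk, Roos and Terlaky [5] treat semidefinite programs by also embedding Ramana's extended dual [14]. Lourenço, Muramatsu and Tsuchiya [8] solve a semidefinite program completely by repeated calls to an interior point oracle. For general cones, the closest result is that of Permenter, Friberg and Andersen [13]. They alternate between the self-dual model and the facial reduction of Borwein and Wolkowicz [4], so that each round needs an exact solution of the previous one and works over a new face.

Less is known about a single path. For semidefinite programs that are not strongly infeasible, Tsuchiya, Lourenço, Muramatsu and Okuno [15] show that certain infeasible interior point methods approach a value between the primal and dual optima; see also [16]. Complexity bounds for detecting the status are given in [7, 12], where ill-posed instances in general receive only approximate certificates. The recent embedding of Banjac [1] also has an inconclusive case. We know of no earlier embedding that separates the three cases, for arbitrary cones, from one sequence of iterates.

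We make three contributions. The first is a fixed cone $\mathcal W\subset\Re^{10}$ with the following property. Let a conic program be given over a closed, pointed convex cone with nonempty interior, and let $\Gamma\in[0,\infty]$ be its duality gap. Couple the program to $\mathcal W$ by linear equations and apply the embedding of [9] to the result. Then every weakly centered sequence whose path parameter satisfies $y_0^{(k+1)}\ge (y_0^{(k)})^r$, for some $r$ and all large $k$, has

$$\frac{\omega}{16N}\,\Gamma\ \le\ \theta\ \le\ \Gamma .$$

Here $\omega$ is the centering constant and $N$ is the normalizing constant of the embedding. Thus the original pair

- is feasible with zero gap if and only if $\theta=0$,
- is feasible with a positive gap if and only if $0<\theta<\infty$,
- is infeasible if and only if $\theta=\infty$.

Second, the same sequence gives the gap and both optimal values exactly. Its cluster points decide attainment and separate weak from strong infeasibility. Third, we show that a step restriction and a non-semialgebraic auxiliary cone are both unavoidable if all cones are to be covered. In particular, no function of the iterates of the unaugmented embedding can classify all conic programs.

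Several ingredients come from earlier work. We use the two-parameter regularized value studied in [15, 16], and Lemma 2 develops the weak duality estimate of [9, Lemma 11]. The cone $\mathcal W$ exploits the hyperbolic constraint behind the standard examples of a duality gap [14]. Convex data have been designed before to make central paths oscillate, by Gilbert, Gonzaga and Karas [6] and by Bolte and Pauwels [3]. Those constructions are counterexamples, whereas here the oscillation carries the information.

Section 2 recalls the embedding and relates its iterates to regularized optimal values. Section 3 constructs the augmented program and computes these values for it. Section 4 proves the main theorems and the impossibility results, and Section 5 closes with some remarks.

**Notation.** We write $\operatorname{int}\mathcal S$ for the interior of a set, $\mathcal K^*$ for the dual of a cone, and $P_{\mathcal A}$ for the orthogonal projection onto a subspace. Inequalities between vectors are componentwise. An infimum over the empty set is $\infty$, and a limit superior over a finite set of indices is $-\infty$.

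## 2 Terminology and Preliminaries

Let $c\in\Re^n$, let $\mathcal A$ be a linear subspace and let $\mathcal K$ be a convex cone. As in [9], the program $(c,\mathcal A,\mathcal K)$ is the pair

$$(P)\quad p^*:=\inf c^{\mathrm T}\mathcal F_P,\qquad \mathcal F_P:=(c+\mathcal A)\cap\mathcal K,$$

$$(D)\quad d^*:=\inf c^{\mathrm T}\mathcal F_D,\qquad \mathcal F_D:=(c+\mathcal A^\perp)\cap\mathcal K^*.$$

Up to a constant in the objective, any problem $\inf\{f^{\mathrm T}x\mid x\in(g+\mathcal A)\cap\mathcal K\}$ has this form, with $c=P_{\mathcal A}f+P_{\mathcal A^\perp}g$. Feasible pairs satisfy $x^{\mathrm T}s=c^{\mathrm T}(x+s)-\|c\|^2$. The *duality gap* is

$$\Gamma:=\inf\{c^{\mathrm T}(x+s)-\|c\|^2\mid x\in\mathcal F_P,\ s\in\mathcal F_D\}\in[0,\infty].$$

It equals $p^*+d^*-\|c\|^2$ if both problems are feasible. Otherwise $\Gamma=\infty$, and the pair is called infeasible. An infeasible problem (P) is *strongly* infeasible if $c+\mathcal A$ has positive distance from $\mathcal K$, and *weakly* infeasible otherwise.

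**Assumption 1** *The cone $\mathcal K$ is proper: it is closed, convex and pointed, and has nonempty interior.*

This assumption holds throughout. It allows us to fix a vector $\iota\in\operatorname{int}\mathcal K\cap\operatorname{int}\mathcal K^*$ [9, Lemma 4]. Put $N:=2+\|\iota\|^2$. The *embedding* of $(c,\mathcal A,\mathcal K)$, called (SD2) in [9], minimizes $Ny_0$ over

$$w=(x,s,x_0,y_0,s_0,z_0)\in\mathcal K\times\mathcal K^*\times\Re^4_+$$

subject to

$$x\in(x_0-y_0)c+y_0\iota+\mathcal A,\qquad s\in(x_0-y_0)c+y_0\iota+\mathcal A^\perp, \tag{1}$$

$$c^{\mathrm T}\big(x+s-(x_0-y_0)c-2y_0\iota\big)+s_0=y_0, \tag{2}$$

$$\iota^{\mathrm T}(x+s)+x_0+y_0+s_0+z_0=(1+y_0)N. \tag{3}$$

The point $(\iota,\iota,1,1,1,1)$ is feasible and interior. By [9, Lemma 10], the embedding is self-dual under the permutation $\Pi w:=(s,x,s_0,z_0,x_0,y_0)$, and its feasible points satisfy

$$Ny_0=x^{\mathrm T}s+x_0s_0+y_0z_0. \tag{4}$$

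**Definition 1** ([9]) *A sequence $w^{(k)}$ of feasible points of the embedding is* weakly centered*, with constant $\omega>0$, if $y_0^{(k)}\to0$ and*

$$x_0^{(k)}s_0^{(k)}\ge\omega y_0^{(k)}>0\quad\text{for all }k. \tag{5}$$

**Definition 2** *A weakly centered sequence is* gradual *if there is an $r\ge1$ such that $y_0^{(k+1)}\ge(y_0^{(k)})^r$ for all large $k$.*

Short-step path-following methods reduce $y_0$ by a fixed factor, so their iterates are gradual. The definition also permits convergence of any finite order. The following fact is standard.

**Lemma 1** *The embedding has a weakly centered sequence of interior points with $y_0^{(k)}=2^{-k}$.*

**Proof:**

By [11], $\mathcal K$ has a logarithmically homogeneous self-concordant barrier $f$, with parameter $\vartheta$ say, and its conjugate $f_*$ is such a barrier for $\mathcal K^*$. Let

$$B(w):=f(x)+f_*(s)-\log(x_0y_0s_0z_0).$$

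The embedding and its dual are strictly feasible. Hence, for each $\mu>0$, there is a unique central point $w$, and $-\mu\nabla B(w)$ is the unique dual central point. The conjugate of $B$ is $B\circ\Pi$ plus a constant, so self-duality gives $-\mu\nabla B(w)=\Pi w$. Therefore $x_0s_0=y_0z_0=\mu$ and $x^{\mathrm T}s=\vartheta\mu$. By (4), $Ny_0=(\vartheta+2)\mu$. Thus $y_0$ takes every positive value, and (5) holds with $\omega=N/(\vartheta+2)$.

□

For an iterate with $x_0>y_0$, define

$$\hat w:=\frac{w}{x_0-y_0},\qquad t:=\hat y_0=\frac{y_0}{x_0-y_0}.$$

We write $t_k$ for the value of $t$ at $w^{(k)}$, and omit $k$ when it is clear. The indicator of [9] is

$$\theta:=\limsup_{k\to\infty}\hat s_0^{(k)}.$$

The next lemma compares $\hat s_0$ with the regularized value

$$V(\epsilon,\eta):=\inf\{(c+\eta\iota)^{\mathrm T}x\mid x\in(c+\epsilon\iota+\mathcal A)\cap\mathcal K\}.$$

Put $L:=2N/\omega$. By (4) and (5), $L\ge2$.

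**Lemma 2** *Suppose that, for all $\alpha,\beta>0$, the value $V(\alpha t,\beta t)$ is finite for small $t>0$. Then any weakly centered sequence has $x_0>y_0$ for large $k$, and $t_k\to0$. Moreover, for fixed $\lambda>0$ and large $k$,*

$$(\lambda L-1)\hat s_0\ge V(t,\lambda t)-V(\lambda t,t)-O(t), \tag{6}$$

$$(c+t\iota)^{\mathrm T}\hat x\le V(t,t)+L\hat s_0+O(t), \tag{7}$$

$$\omega t^2\le2\hat s_0y_0,\qquad y_0\le2Nt. \tag{8}$$

**Proof:**

The sequence is bounded by (3). Suppose that a cluster point has $s_0>0$. There $y_0=0$, so $x_0=0$ by (4). Then (1) and (2) give $x\in\mathcal A\cap\mathcal K$, $s\in\mathcal A^\perp\cap\mathcal K^*$ and $c^{\mathrm T}(x+s)<0$.

If $c^{\mathrm T}s<0$, then $(c+\epsilon\iota)^{\mathrm T}s<0$ for small $\epsilon$, and the problem defining $V(\epsilon,\epsilon)$ is infeasible. If $c^{\mathrm T}x<0$, then $x$ is an improving ray for that problem. Both cases contradict finiteness. Hence $s_0^{(k)}\to0$, and $y_0/x_0\le s_0/\omega\to0$. This proves the first assertion.

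By (5),

$$\frac{t^2}{y_0}=\frac{y_0}{(x_0-y_0)^2}\le\frac{(1+t)\hat s_0}{\omega}.$$

Together with (3), this yields (8) for large $k$, as well as

$$t\,\iota^{\mathrm T}(\hat x+\hat s)=\frac{t^2}{y_0}\,\iota^{\mathrm T}(x+s)\le L\hat s_0 .$$

Equation (2) gives $c^{\mathrm T}(\hat x+\hat s)=\|c\|^2-\hat s_0+O(t)$. Consequently,

$$(c+\lambda t\iota)^{\mathrm T}(\hat x+\hat s)\le\|c\|^2+(\lambda L-1)\hat s_0+O(t). \tag{9}$$

Let $x'\in(c+\lambda t\iota+\mathcal A)\cap\mathcal K$. Since $\hat s\in(c+t\iota+\mathcal A^\perp)\cap\mathcal K^*$, we have

$$0\le\hat s^{\mathrm T}x'=(c+t\iota)^{\mathrm T}x'+(c+\lambda t\iota)^{\mathrm T}\hat s-(c+\lambda t\iota)^{\mathrm T}(c+t\iota).$$

Taking the infimum over $x'$ gives

$$(c+\lambda t\iota)^{\mathrm T}\hat s\ge\|c\|^2-V(\lambda t,t)-O(t). \tag{10}$$

Also $(c+\lambda t\iota)^{\mathrm T}\hat x\ge V(t,\lambda t)$. Adding this to (10) and using (9) proves (6). Subtracting (10) from (9), with $\lambda=1$, proves (7).

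□

Taking $\lambda$ large in (6) bounds $\hat s_0$ from below, and taking $\lambda$ small bounds it from above. Thus $\hat s_0$ measures how strongly $V$ depends on the ratio of its two arguments.

## 3 An Augmented Conic Program

We now build a program for which this dependence reflects the gap of $(c,\mathcal A,\mathcal K)$. As $t$ decreases, its regularization works through a fixed list of questions about the original program. Each question asks for a feasible point of bounded size with a prescribed bound on its objective value.

### 3.1 Tests and probes

Consider vectors $z=(x,s,\tau,u)\in\Re^n\times\Re^n\times\Re\times\Re^6$. Let $\mathcal L$ be the subspace defined by

$$x\in\tau c+u_1\iota+\mathcal A,\qquad s\in\tau c+u_2\iota+\mathcal A^\perp,$$

$$u_3=\iota^{\mathrm T}(x+s),\qquad u_4=c^{\mathrm T}x,\qquad u_5=c^{\mathrm T}s,\qquad u_6=u_4+u_5-\tau\|c\|^2 .$$

Define

$$\mathcal Q:=\{z\mid x\in\mathcal K,\ s\in\mathcal K^*,\ \tau,u_1,u_2\ge0\},\qquad \mathcal C:=\mathcal L\cap\mathcal Q,\qquad \mathcal C_1:=\{z\in\mathcal C\mid\tau=1\}.$$

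On $\mathcal C_1$, the vector $u$ lists the two residuals, the size, the two objective values and the gap of $(x,s)$. Taking $u_1=u_2$ large and $x=s=c+u_1\iota$ shows that $\mathcal C_1$ meets $\operatorname{int}\mathcal Q$. In the same way, each $x\in\mathcal F_P$ extends to a point of $\mathcal C_1$ with $u_1=0$, and each $s\in\mathcal F_D$ extends to one with $u_2=0$.

For a *target* $v\in\Re^6$, define the violation and the least violation by

$$\nu_v(z):=\max\{0,\,u_1-\tau v_1,\ldots,u_6-\tau v_6\},\qquad m(v):=\inf_{z\in\mathcal C_1}\nu_v(z).$$

Since $\iota$ is interior to both cones, $\|z\|=O(\tau+u_1+u_2+u_3)$ on $\mathcal C$. Hence there is a constant $C$, independent of $v$, such that

$$\|z\|\le C\big((1+\|v\|_\infty)\tau+\nu_v(z)\big)\quad\text{and}\quad \nu_v(z)\ge\tau\,m(v)\qquad\text{for all }z\in\mathcal C. \tag{11}$$

The second inequality follows from homogeneity. The first shows that $m(v)$ is attained. Evaluating $\nu_v$ at a fixed point of $\mathcal C_1$ gives $m(v)=O(1+\|v\|_\infty)$.

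**Definition 3** *A* test *is a tuple $(\ell,j,\gamma,M)$, where $\ell\in\{4,5,6\}$, $j$ is a positive integer, $\gamma\in[-j,j]$ is an integer multiple of $1/j$, and $M\in\{2^l\mid l\in\mathbb Z\}$. Its target $v$, its height $h$ and the value $o_\ell$ that it examines are as follows.*

| $\ell$ | $v$ | $h$ | $o_\ell$ |
|---|---|---|---|
| 4 | $(0,j,j,\gamma,j,j)$ | $1/j$ | $p^*$ |
| 5 | $(j,0,j,j,\gamma,j)$ | $1/j$ | $d^*$ |
| 6 | $(0,0,j,j,j,\gamma)$ | $\max\{\gamma,1/j\}$ | $\Gamma$ |

**Lemma 3** *A test with $\gamma<o_\ell$ has $m(v)>0$. For each real $\gamma'>o_\ell$ there is a $j'$ such that every test of type $\ell$ with $\gamma\ge\gamma'$ and $j\ge j'$ has $m(v)=0$.*

**Proof:**

Since $m(v)$ is attained, it vanishes exactly when some $z\in\mathcal C_1$ has $u\le v$. The zero entries of $v$ then force the relevant residuals to vanish, so $o_\ell\le u_\ell\le\gamma$. This proves the first claim.

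For the second, choose $z\in\mathcal C_1$ with those residuals equal to zero and with $u_\ell\le\gamma'$. Any $j'\ge\|u\|_\infty$ will do.

□

We assign to each *stage* $i=1,2,\ldots$ a target $v^{(i)}$, a height $h_i$ and a weight $M_i$ such that

$$\|v^{(i)}\|_\infty\le i,\qquad 1/i\le h_i\le i,\qquad 1/i\le M_i\le i. \tag{12}$$

Fix an enumeration of the tests. An odd stage $i$ receives the first unused test whose target, height and weight $M$ satisfy (12). Such a test exists, because $(6,i,0,1)$ satisfies (12) at stage $i$ and at no earlier stage. Every test is eventually eligible, and can then be passed over only finitely often. Hence *every test is used exactly once*.

The even stages are called *probes*. They have $h_i=1/i$ and $M_i=1$. Their targets are chosen in $\mathbb Q^6$, subject to (12), so that every rational vector occurs infinitely often.

This schedule is fixed once and does not depend on $(c,\mathcal A,\mathcal K)$.

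### 3.2 The auxiliary cone

Let $a_0:=\exp(-e^e)$. For $0<a\le a_0$, put

$$\sigma(a):=\log\log\log(1/a)\ge1 .$$

With $i=\lfloor\sigma(a)\rfloor$, define

$$H(a):=h_i\,|\sin\pi\sigma(a)|,\qquad G_a:=\max\big\{M_i\,\nu_{v^{(i)}}(z),\ 2^i(\tau-H(a)\xi)\big\}.$$

Here $\xi$ is a new scalar variable. The function $G_a$ is a maximum of finitely many linear forms in $(\xi,\tau,u)$. Since $i(i+1)\le e^i$, it follows from (12) that

$$0\le G_a\le e^{\sigma(a)}\,\|(\tau,u)\|_\infty\qquad\text{whenever }\xi\ge0. \tag{13}$$

**Definition 4** *The cone $\mathcal W$ consists of all $(\xi,\zeta,\rho,\tau,u)\in\Re^{10}$ with $\xi,\zeta,\rho,\tau,u_1,u_2\ge0$ and*

$$2G_a\le\frac{\zeta}{a}+\rho a\qquad\text{for all }a\in(0,a_0]. \tag{14}$$

If $G_a=G$ were independent of $a$, and $a$ ranged over all positive numbers, (14) would be the hyperbolic constraint $G^2\le\zeta\rho$. As it stands, the ratio $\zeta/\rho$ selects the stage whose constraint matters.

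**Lemma 4** *The cone $\mathcal W$ is proper.*

**Proof:**

It is an intersection of closed half-spaces through the origin. If a vector and its negative both belong to $\mathcal W$, then $\xi=\zeta=\rho=\tau=0$, and (14) gives $\pm u\le0$. Thus $\mathcal W$ is pointed. Finally, $ae^{\sigma(a)}\le1$. By (13), $\mathcal W$ therefore contains every vector with $\zeta>2$ and all other entries in $(0,1)$.

□

Fix $\kappa=(\kappa_\xi,\kappa_\zeta,\kappa_\rho,\kappa_\tau,\kappa_u)\in\operatorname{int}\mathcal W\cap\operatorname{int}\mathcal W^*$. Its first three entries are positive, and we put $b:=\kappa_\rho/\kappa_\zeta$.

The *augmented program*, in the variable $X=(x,s,\xi,\zeta,\rho,\tau,u)\in\Re^{2n+10}$, is

$$\begin{array}{lll}(\tilde P)&\inf&-\tau\\ &\text{s.t.}&(x,s,\tau,u)\in\mathcal L,\quad \xi=1,\quad\zeta=0,\\ &&X\in\tilde{\mathcal K}:=\mathcal K\times\mathcal K^*\times\mathcal W.\end{array}$$

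We write it in the form $(\tilde c,\tilde{\mathcal A},\tilde{\mathcal K})$ of Section 2 and take $\tilde\iota:=(\iota,\iota,\kappa)$. Its regularized value is denoted by $\tilde V$.

### 3.3 Regularized values

Let $\bar z:=(\iota,\iota,\kappa_\tau,\kappa_u)$ and $\mathcal C(\epsilon):=(\epsilon\bar z+\mathcal L)\cap\mathcal Q$. Call $X$ *$\epsilon$-feasible* if it belongs to $(\tilde c+\epsilon\tilde\iota+\tilde{\mathcal A})\cap\tilde{\mathcal K}$. This means that (14) holds and

$$z=(x,s,\tau,u)\in\mathcal C(\epsilon),\qquad \xi=1+\epsilon\kappa_\xi,\qquad\zeta=\epsilon\kappa_\zeta,\qquad\rho\ge0 .$$

Since $\mathcal L$ meets $\operatorname{int}\mathcal Q$, there is a $z^\circ\in\mathcal L$ with $z^\circ\pm\bar z\in\mathcal Q$. Therefore

$$z\in\mathcal C(\epsilon)\ \Rightarrow\ z+\epsilon(z^\circ-\bar z)\in\mathcal C,\qquad\quad z\in\mathcal C\ \Rightarrow\ z+\epsilon(z^\circ+\bar z)\in\mathcal C(\epsilon). \tag{15}$$

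Fix $\alpha,\beta>0$ and put $\Lambda:=b\beta/\alpha$. Let $X$ be $\alpha t$-feasible, and let $q:=\sqrt{\zeta\rho}$. The vector $\tilde c$ differs from the objective vector of $(\tilde P)$ by an element of $\tilde{\mathcal A}^\perp$. Hence $\tilde c^{\mathrm T}X=C_0-\tau+O(t)$, where the constant $C_0$ does not depend on $\alpha$, $\beta$, $t$ or $X$. Moreover, $\beta t\kappa_\rho\rho=\Lambda q^2$. It follows that

$$(\tilde c+\beta t\tilde\iota)^{\mathrm T}X=C_0-\tau+\Lambda q^2+O\big(t(1+\|z\|)\big). \tag{16}$$

From now on, for a given $t$ we abbreviate

$$i:=\lfloor\sigma(t)\rfloor,\qquad H:=H(t),\qquad\nu:=\nu_{v^{(i)}},\qquad\mu:=M_i\,m(v^{(i)})=O(i^2).$$

A function of $t$ is *negligible* if it decays faster than every power of $1/i$ as $t\downarrow0$. The symbol $\delta$ denotes a nonnegative negligible function, which may change between occurrences. Both $\delta$ and the implied constants may depend on the problem and on fixed parameters, but not on $X$. Note that $t\le\exp(-\exp(e^i))$. So any positive power of $t$, multiplied by any exponential in $i$, is negligible.

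Consider the window $J_t:=[t^2,\sqrt t\,]$, for small $t$. If $a\in J_t$, then $|e^{\sigma(a)}-e^{\sigma(t)}|\le\log2$, and hence $|\sigma(a)-\sigma(t)|\le2e^{-i}$. As a function of $\sigma$, the height $H(a)$ is Lipschitz on $[i-1,i+2]$ with constant $\pi(i+1)$. Thus

$$|H(a)-H(t)|\le2\pi(i+1)e^{-i}\qquad\text{for }a\in J_t. \tag{17}$$

Call $t$ *regular* if $\lfloor\sigma(a)\rfloor=i$ for all $a\in J_t$. If $t$ is not regular, then $H(a)=0$ for some $a\in J_t$, and (17) gives $H\le\delta$.

**Lemma 5** *Let $t$ be small, and let $X$ be $\alpha t$-feasible with $(\tilde c+\beta t\tilde\iota)^{\mathrm T}X\le C_0+1$. Then $q^2=O(i)$ and*

$$\big|(\tilde c+\beta t\tilde\iota)^{\mathrm T}X-(C_0-\tau+\Lambda q^2)\big|\le\delta,\qquad\tau\le H+\delta .$$

*If $t$ is regular, then also $M_i\nu(z)\le q+\delta$.*

**Proof:**

Taking $a=t$ in (14) gives $G_t=O(1+q^2)$. By (12),

$$\tau\le2i+O\big(2^{-i}(1+q^2)\big),\qquad\nu(z)=O\big(i(1+q^2)\big).$$

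Then (11) and (15) give $\|z\|=O(i^2(1+q^2))$. Substituting in (16), we find

$$1\ge\Lambda q^2-2i-\delta(1+q^2).$$

Hence $q^2=O(i)$ and $\|z\|=O(i^3)$. The error term in (16) is therefore negligible.

Now put $q':=q+2^{-i}$ and $a:=\zeta/q'$. Since $2^{-i}\le q'=O(\sqrt i)$, we have $a\in J_t$ for small $t$. For this $a$, (14) gives

$$G_a\le\tfrac12(q'+q^2/q')\le q'.$$

Hence $\tau\le H(a)\xi+2^{1-i}q'\le H+\delta$, by (17). If $t$ is regular, then $M_i\nu(z)\le G_a\le q'$.

□

The augmented program now reduces to a problem in one variable. Define

$$F_t(\Lambda):=\min_{0\le\tau\le H}\ (\Lambda\mu^2\tau^2-\tau)\ \in[-H,0].$$

**Theorem 1** *For fixed $\alpha,\beta>0$ and small $t$,*

$$\big|\tilde V(\alpha t,\beta t)-C_0-F_t(b\beta/\alpha)\big|\le\delta .$$

**Proof:**

We begin with the upper bound. If $t$ is regular, let $\tau^*$ attain $F_t(\Lambda)$. Otherwise let $\tau^*:=0$, and recall that $H\le\delta$. In both cases

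$$\Lambda\mu^2(\tau^*)^2-\tau^*\le F_t(\Lambda)+\delta .$$

Let $z^*\in\mathcal C_1$ attain $m(v^{(i)})$. By (11), $\|z^*\|=O(i)$. By (15),

$$z:=\tau^*z^*+\alpha t(z^\circ+\bar z)$$

belongs to $\mathcal C(\alpha t)$, and $\|z\|=O(i^2)$. Set $\xi:=1+\alpha t\kappa_\xi$ and $\zeta:=\alpha t\kappa_\zeta$.

We claim that there is a negligible $\delta_1\ge2^{-i}$ such that

$$G_a\le q:=\mu\tau^*+\delta_1\qquad\text{for all }a\in J_t .$$

If $t$ is not regular, then $\|z\|=O(t)$ and the claim follows from (13). If $t$ is regular, the first term in $G_a$ is at most $\mu\tau^*+O(i^2t)$. By (17) and $\xi\ge1$, the second is at most $2^i\,O(t+ie^{-i})$, which is negligible because $2<e$. This proves the claim.

Put $\rho:=q^2/\zeta$. We verify (14), for small $t$, in three ranges of $a$.

- If $a\in J_t$, then $\zeta/a+\rho a\ge2q\ge2G_a$.
- If $a<t^2$, then $\zeta/a\ge\alpha\kappa_\zeta a^{-1/2}$, whereas $G_a=O(\sigma(a)^2\log\log(1/a))$ by (13).
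- If $\sqrt t<a\le a_0$, then $\rho a\ge4^{-i}/(\alpha\kappa_\zeta\sqrt t)$, whereas $G_a=O(i^2e^i)$ by (13).

The resulting point is therefore $\alpha t$-feasible. Since $\mu\tau^*=O(i^3)$, (16) shows that its objective value is at most $C_0+F_t(\Lambda)+\delta$.

For the lower bound it now suffices to consider the points $X$ of Lemma 5. If $t$ is not regular, then

$$\Lambda q^2-\tau\ge-H-\delta\ge F_t(\Lambda)-\delta .$$

If $t$ is regular, then (11), (15) and Lemma 5 give $\mu\tau\le M_i\nu(z)+\delta\le q+\delta$. Put $\tau':=\min\{\tau,H\}$. Then $\tau\le\tau'+\delta$, and $\mu^2(\tau')^2\le q^2+\delta$ because $q^2=O(i)$. Hence

$$\Lambda q^2-\tau\ge\Lambda\mu^2(\tau')^2-\tau'-\delta\ge F_t(\Lambda)-\delta .$$

In both cases Lemma 5 completes the proof.

□

It remains to measure the dependence of $F_t$ on $\Lambda$. Let $\psi(y):=\min\{y,1/y\}$ for $y>0$, let $\psi(0):=0$, and define

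$$E(t):=H\,\psi(2b\mu^2H).$$

This quantity vanishes if the current target can be met. Otherwise it is comparable to $H$ only when the weight $M_i$ is matched to the least violation.

**Lemma 6** *For $0<\lambda<1$,*

$$F_t(2b)-F_t(b/2)\ge\tfrac12E(t),\qquad F_t(b/\lambda)-F_t(b\lambda)\le\min\{H,\ E(t)/\lambda\}.$$

**Proof:**

We have $F_t(\Lambda)=\Lambda\mu^2H^2-H$ if $2\Lambda\mu^2H\le1$, and $F_t(\Lambda)=-1/(4\Lambda\mu^2)$ otherwise. In both cases $\Lambda F_t'(\Lambda)=\frac12H\psi(2\Lambda\mu^2H)$. Thus

$$F_t(b/\lambda)-F_t(b\lambda)=\frac12\int_\lambda^{1/\lambda}H\,\psi(2b\mu^2Hy)\,\frac{dy}{y}.$$

Since $\psi(y)=\exp(-|\log y|)$, the triangle inequality gives

$$E(t)\,\psi(y)\le H\,\psi(2b\mu^2Hy)\le E(t)/\psi(y).$$

Now use $\int_{1/2}^2\psi(y)\,dy/y=1$ and $\int_\lambda^{1/\lambda}dy/(y\psi(y))=2(1/\lambda-1)$. The bound $H$ holds because $-H\le F_t\le0$.

□

## 4 Self-Duality and the Indicator

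In Sections 4.1 and 4.2, $w^{(k)}$ is a weakly centered sequence, with constant $\omega$, for the embedding of the augmented program. Accordingly,

$$N=2+2\|\iota\|^2+\|\kappa\|^2,\qquad L=2N/\omega .$$

The symbols $p^*$, $d^*$ and $\Gamma$ still refer to the original program.

### 4.1 The indicator and the optimal values

By Theorem 1, Lemma 2 applies to the augmented program. Hence $t_k\to0$, and for large $k$ the iterate has a stage $i_k:=\lfloor\sigma(t_k)\rfloor$, with $i_k\to\infty$. If $i_k$ is odd, we write $\ell_k,j_k,\gamma_k$ for the parameters of its test. These are known functions of $t_k$.

**Lemma 7** *For large $k$,*

$$\frac{E(t)}{4L}-\delta\ \le\ \hat s_0\ \le\ 4L\,E(t)+\delta. \tag{18}$$

*Moreover, for each fixed $\lambda\in(0,1/L)$,*

$$(1-\lambda L)\hat s_0\le H+\delta. \tag{19}$$

**Proof:**

By (6) and Theorem 1,

$$(\lambda L-1)\hat s_0\ge F_t(b\lambda)-F_t(b/\lambda)-\delta$$

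for every fixed $\lambda>0$. Apply Lemma 6. The choices $\lambda=2$ and $\lambda=1/(2L)$ give the two sides of (18), and $\lambda<1/L$ gives (19).

□

The next lemma shows that large values of $\hat s_0$ cannot persist at levels $\gamma$ above the true value. It relies on each test being used only once.

**Lemma 8** *Let $\chi>0$, and let $I$ be an infinite set of indices $k$ with $i_k$ odd and $\hat s_0^{(k)}\ge\chi/j_k^2$. Then $j_k\to\infty$ along $I$. If $\ell_k=\ell$ for all $k\in I$, then $\limsup_{k\in I}\gamma_k\le o_\ell$.*

**Proof:**

Since $j_k\le i_k$, (18) gives

$$E(t_k)\ge\frac{\chi}{8Lj_k^2}\qquad\text{for large }k\in I. \tag{20}$$

In particular, $m(v^{(i_k)})>0$ for these $k$.

Suppose that $j_k$ is bounded on an infinite subset of $I$. On a further infinite subset, $(\ell_k,j_k,\gamma_k)$ is constant, and so are the target $v$ and the height $h$. By (20), $H(t_k)\in(0,h]$ stays away from zero there. Since $i_k\to\infty$ and no test is repeated, $|\log M_{i_k}|\to\infty$ on this subset. Hence

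$$\psi\big(2bM_{i_k}^2m(v)^2H(t_k)\big)\to0,$$

which contradicts (20). Thus $j_k\to\infty$. The last assertion now follows from $m(v^{(i_k)})>0$ and the second part of Lemma 3.

□

For the reverse inequalities, the sequence must visit the middle of every late stage.

**Lemma 9** *If the sequence is gradual, then there are indices $k(i)\to\infty$ such that*

$$\sigma(t_{k(i)})=i+\tfrac12+o(1)\qquad\text{as }i\to\infty .$$

*In particular, $t_{k(i)}$ is regular for large $i$, and $H(t_{k(i)})=(1-o(1))h_i$.*

**Proof:**

By (19), $\hat s_0=O(i)$. Then (8) gives $t^3\le y_0\le\sqrt t$ for large $k$. Graduality now implies $\log(1/t_{k+1})\le6r\log(1/t_k)$, that is,

$$e^{\sigma(t_{k+1})}\le e^{\sigma(t_k)}+\log6r,$$

for all $k\ge k_1$, say. Let $k(i)$ be the first $k\ge k_1$ with $\sigma(t_k)\ge i+\frac12$. For large $i$ we have $k(i)>k_1$, and hence $e^{\sigma(t_{k(i)})}\le e^{i+1/2}+\log6r$.

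□

For $\ell\in\{4,5,6\}$, define

$$I_\ell:=\{k\mid i_k\text{ is odd},\ \ell_k=\ell,\ \hat s_0^{(k)}\ge1/j_k^2\}.$$

Membership in $I_\ell$ depends only on the scalars $x_0,y_0,s_0$ of the $k$th iterate. We can now state the main result.

**Theorem 2 (Complete indicator)** *Let $(c,\mathcal A,\mathcal K)$ be any conic convex program over a proper cone, and let $w^{(k)}$ be a weakly centered sequence, with constant $\omega$, for the embedding of its augmented program. Then $\theta\le\Gamma$. If the sequence is gradual, then*

$$\frac{\omega}{16N}\,\Gamma\le\theta\le\Gamma \tag{21}$$

*and, with infinite values allowed,*

$$p^*=\limsup_{k\in I_4}\gamma_k,\qquad d^*=\limsup_{k\in I_5}\gamma_k,\qquad\Gamma=\limsup_{k\in I_6}\gamma_k. \tag{22}$$

*In particular, for a gradual sequence,*

- *$\theta=0$ if and only if $(c,\mathcal A,\mathcal K)$ is feasible with zero duality gap,*
- *$0<\theta<\infty$ if and only if it is feasible with a positive duality gap,*
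- *$\theta=\infty$ if and only if it is infeasible.*

**Proof:**

To prove $\theta\le\Gamma$, we may assume $\theta>0$. Pass to a subsequence with $\hat s_0^{(k)}\to\theta$. By (19), $\liminf h_{i_k}\ge(1-\lambda L)\theta$ for every $\lambda\in(0,1/L)$. Hence

$$\liminf h_{i_k}\ge\theta>0 .$$

Probes have heights tending to zero, so $i_k$ is eventually odd. Lemma 8, with $\chi=\min\{\theta/2,1\}$, gives $j_k\to\infty$. Thus eventually $h_{i_k}>1/j_k$, which forces $\ell_k=6$ and $h_{i_k}=\gamma_k$. Applying Lemma 8 again, we obtain $\theta\le\limsup\gamma_k\le\Gamma$.

Return now to the full sequence. Lemma 8, with $\chi=1$, shows that $\limsup_{k\in I_\ell}\gamma_k\le o_\ell$ for each $\ell$.

Suppose that the sequence is gradual. Fix $\ell$ and a real number $\gamma'<o_\ell$. For large $j$, put $\gamma:=\lfloor j\gamma'\rfloor/j$, and let $v$ and $h$ be the target and height belonging to $(\ell,j,\gamma)$. By Lemma 3, $m(v)>0$. We can therefore choose a power $M$ of two such that

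$$\tfrac12\le2bM^2m(v)^2h\le2 .$$

The test $(\ell,j,\gamma,M)$ occupies some stage $i\ge j$. At the index $k=k(i)$ of Lemma 9, we have $E(t_k)\ge(\frac12-o(1))h$ as $j\to\infty$. Since $h\ge1/j\ge1/i$, negligible terms are $o(h)$. So (18) gives

$$\hat s_0^{(k)}\ge\Big(\frac1{8L}-o(1)\Big)h. \tag{23}$$

The right side exceeds $1/j^2$ for large $j$. Hence these indices belong to $I_\ell$, and their levels $\gamma_k$ tend to $\gamma'$. Since $\gamma'<o_\ell$ was arbitrary, (22) follows.

Finally, if $\Gamma>0$, take $\ell=6$ and $0<\gamma'<\Gamma$. Then $h\to\gamma'$, and (23) gives $\theta\ge\gamma'/(8L)=\omega\gamma'/(16N)$. Letting $\gamma'\uparrow\Gamma$ proves (21).

□

The table below summarizes the theorem for gradual sequences. The entries marked † do occur for the unaugmented embedding, by Examples 7–9 of [9].

| | $\theta=0$ | $0<\theta<\infty$ | $\theta=\infty$ |
|---|---|---|---|
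| feasible, zero gap | always | impossible | impossible |
| feasible, positive gap | impossible † | always | impossible |
| infeasible | impossible † | impossible † | always |

### 4.2 Solutions and certificates

The first block of the scaled iterate $\hat w^{(k)}$ is a $t_k$-feasible point $X^{(k)}$ of the augmented program. Let $z^{(k)}$ be its part $(x,s,\tau,u)$. Define $\mathcal Z$ as the set of cluster points of $z^{(k)}/\tau^{(k)}$, taken over those $k$ with $\tau^{(k)}\ge\sqrt{t_k}$.

**Lemma 10** *We have $\mathcal Z\subseteq\mathcal C_1$. If the sequence is gradual, then for each $z\in\mathcal C_1$ there is a $z'\in\mathcal Z$ with $u'\le u$.*

**Proof:**

By (15), the points $z^{(k)}/\tau^{(k)}$ in question are within $O(\sqrt{t_k})$ of the closed cone $\mathcal C$. This proves the inclusion.

Let $z\in\mathcal C_1$, and take a rational $v\ge u$, so that $m(v)=0$. Consider the indices $k=k(i)$, where $i$ runs through the large probes with target $v$. For these indices $\mu=0$. Hence $F_t(b)=-H$ and $E(t)=0$, and (18) gives $\hat s_0\le\delta$. By (7) and Theorem 1,

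$$(\tilde c+t\tilde\iota)^{\mathrm T}X^{(k)}\le C_0-H+\delta .$$

Lemma 5, with $\alpha=\beta=1$, now yields

$$bq^2-\tau^{(k)}\le-H+\delta,\qquad\tau^{(k)}\le H+\delta,\qquad\nu_v(z^{(k)})\le q+\delta .$$

It follows that $q$ and $\nu_v(z^{(k)})$ are negligible. Also $\tau^{(k)}\ge H-\delta\ge1/(2i)\ge\sqrt{t_k}$ for large $i$. Therefore $\nu_v(z^{(k)}/\tau^{(k)})\to0$. By (11) and (15), these normalized points are bounded. So $\mathcal Z$ contains a point whose last six entries are at most $v$.

Let $v$ decrease to $u$ through rational vectors. The corresponding points of $\mathcal Z$ are bounded by (11). Since $\mathcal Z$ is closed, any of their cluster points can serve as $z'$.

□

**Theorem 3 (Recovery of solutions)** *In the setting of Theorem 2, let the sequence be gradual, and put*

$$\mathcal Z_P:=\{x\mid(x,s,1,u)\in\mathcal Z,\ u_1=0\}.$$

*Then the following statements, and their analogues for (D), hold.*

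- *$\mathcal Z_P\subseteq\mathcal F_P$ and $\inf c^{\mathrm T}\mathcal Z_P=p^*$. If (P) has an optimal solution, then $\mathcal Z_P$ contains one.*
- *(P) is strongly infeasible if and only if $\inf\{u_1\mid z\in\mathcal Z\}>0$.*
- *If (P) is infeasible, then $\mathcal Z$ contains a sequence along which $u_2$ is bounded and $c^{\mathrm T}s\to-\infty$. The vectors $s/|c^{\mathrm T}s|\in\mathcal K^*$ are approximate Farkas certificates: they have objective value $-1$, and their distance to $\mathcal A^\perp$ tends to zero.*

**Proof:**

The inclusion follows from $\mathcal Z\subseteq\mathcal C_1$. Any $x\in\mathcal F_P$ extends to a point of $\mathcal C_1$ with $u_1=0$. Lemma 10 then gives an $x'\in\mathcal Z_P$ with $c^{\mathrm T}x'\le c^{\mathrm T}x$. This proves the first statement.

Since $\iota\in\operatorname{int}\mathcal K$, the distance between $c+\mathcal A$ and $\mathcal K$ is zero exactly when $c+\epsilon\iota+\mathcal A$ meets $\mathcal K$ for all $\epsilon>0$. This says that $u_1$ has infimum zero on $\mathcal C_1$. By Lemma 10, it has the same infimum on $\mathcal Z$.

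For the last statement, choose $\eta>0$ with $c+\eta\iota\in\operatorname{int}\mathcal K^*$. The problem

$$\inf\{c^{\mathrm T}s\mid s\in(c+\eta\iota+\mathcal A^\perp)\cap\mathcal K^*\}$$

is strictly feasible, and its dual has the empty feasible set $\mathcal F_P$. A strictly feasible conic program with finite value has a feasible dual [9, Theorem 3], so this problem is unbounded. Extend a minimizing sequence to points of $\mathcal C_1$ with $u_2=\eta$, and apply Lemma 10.

The arguments for (D) are symmetric.

□

### 4.3 Limits of a single embedding

Theorem 2 uses an unusual cone, a step restriction and a limit superior. We now show that each of these is needed in any construction of the same general form.

**Definition 5** *An* augmentation *for $(c,\mathcal A,\iota)$ assigns to each proper cone $\mathcal K$ with $\iota\in\operatorname{int}\mathcal K\cap\operatorname{int}\mathcal K^*$ the program and interior vector*

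$$\big(\tilde c,\ \tilde{\mathcal A},\ \mathcal K^{n_1}\times(\mathcal K^*)^{n_2}\times\mathcal W_0\big),\qquad\tilde\iota=(\iota,\ldots,\iota,\kappa).$$

*The integers $n_1,n_2\ge0$, the proper cone $\mathcal W_0$, the vector $\kappa\in\operatorname{int}\mathcal W_0\cap\operatorname{int}\mathcal W_0^*$ and the data $\tilde c,\tilde{\mathcal A}$ are arbitrary, but do not depend on $\mathcal K$. The factor $\mathcal W_0$ may be absent.*

Both the original program and $(\tilde P)$ are augmentations. In the embedding of an augmentation, $\mathcal K$ enters only through the requirement that certain blocks of $w$ lie in $\mathcal K$ and certain others in $\mathcal K^*$. We call the former the *$\mathcal K$-blocks*.

**Example 1** *Let $\mathcal K$ be the product of the cone of $2\times2$ positive semidefinite matrices with $\Re_+$, using the trace inner product on matrices. Take*

$$c=\left(\begin{bmatrix}1&1\\1&0\end{bmatrix},0\right),\qquad\mathcal A=\{(Y,0)\mid Y\text{ diagonal}\},\qquad\iota=(I,1).$$

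*The primal minimizes $Y_{11}+2$ over the points $(Y,0)$ with $Y\succeq0$ and $Y_{12}=1$. Its value $p^*=2$ is not attained. The dual minimizes $1+2S_{12}$ over the points $(S,s')\in\mathcal K^*$ with $S_{11}=1$ and $S_{22}=0$, so $d^*=1$. Since $\|c\|^2=3$, we have $\Gamma=0$.*

**Lemma 11** *In Example 1, let $x^{(k)}\in\operatorname{int}\mathcal K$ be a sequence such that $x^{(k)}/\|x^{(k)}\|$ has finitely many cluster points. Then there is a proper cone $\mathcal K'\subseteq\mathcal K$, with $\iota$ and all $x^{(k)}$ in its interior, such that $(c,\mathcal A,\mathcal K')$ is feasible with a positive duality gap.*

**Proof:**

Let

$$Y_k:=\begin{bmatrix}2/k&1\\1&k\end{bmatrix}\succ0 .$$

Normalize the vectors $\iota$, $x^{(k)}$ and $(Y_k,1/k)$, and merge them into one sequence. This sequence has finitely many cluster points. Around its $k$th term, choose a closed ball contained in $\operatorname{int}\mathcal K$, with positive radius at most $1/k$. Let $\mathcal G$ consist of these balls, the cluster points and the point $(Y_1,0)$.

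The set $\mathcal G$ is a compact subset of $\mathcal K\setminus\{0\}$. The functional $\iota$ is positive on it, so its convex hull is compact and avoids the origin. The convex cone $\mathcal K'$ generated by $\mathcal G$ is therefore closed. It is proper and has the required interior points.

The last coordinate is nonnegative on $\mathcal G$ and vanishes at only finitely many of its points. Hence the points of $\mathcal K'$ with last coordinate zero form a finitely generated cone. The new primal feasible set is thus a polyhedron. It contains $(Y_1,0)$ and lies in the old feasible set. The new primal value is consequently attained, and so it exceeds $2$.

The new dual is feasible because $\mathcal K^*\subseteq(\mathcal K')^*$. If $(S,s')$ is feasible for it, pairing with $(Y_k,1/k)\in\mathcal K'$ gives

$$2/k+2S_{12}+s'/k\ge0\qquad\text{for all }k .$$

Thus $S_{12}\ge0$, and the new dual value is at least $1$. The new gap is positive.

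□

**Theorem 4** *Fix any augmentation for the data of Example 1, and let $\mathcal K$ be the cone of that example.*

1. *There are a proper cone $\mathcal K'$, for which $0<\Gamma<\infty$, and a single sequence of interior points that is weakly centered for the embeddings of both $\mathcal K$ and $\mathcal K'$.*
2. *If $\mathcal W_0$ is semialgebraic or absent, then $\mathcal K'$ and the sequence can be chosen so that the sequence is gradual.*
3. *There is no function $\Phi$ of one iterate such that, for all cones in Definition 5 and all gradual weakly centered sequences, $\Phi(w^{(k)})$ has a limit in $[0,\infty]$ that vanishes exactly when $\Gamma=0$.*

**Proof:**

Consider a weakly centered sequence of interior points for $\mathcal K$ along which every normalized $\mathcal K$-block converges. Apply Lemma 11 to all these blocks together. The $\mathcal K$-blocks then lie in $\operatorname{int}\mathcal K'$. The vector $\iota$ and the blocks in $\operatorname{int}\mathcal K^*$ lie in $\operatorname{int}(\mathcal K')^*$. The linear equations and (5) are unchanged. So the same sequence is interior and weakly centered for $\mathcal K'$.

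For the first statement, take a subsequence of the sequence of Lemma 1 along which the normalized $\mathcal K$-blocks converge.

For the second, let $\omega$ be as in Lemma 1. The dual of a semialgebraic cone is semialgebraic. Hence the interior feasible points with $x_0s_0\ge\omega y_0$ form a semialgebraic set. By Lemma 1 and (3), its closure contains a point with $y_0=0$. The curve selection lemma [2, Section 2.5] provides a continuous semialgebraic curve in the set that tends to this point. A bounded semialgebraic function of one variable has one-sided limits [2, Section 2.5], so the normalized $\mathcal K$-blocks converge along the curve. By continuity, the curve has a point with $y_0=2^{-k}$ for every large $k$. These points tend to its endpoint and form the required sequence.

For the third, suppose that $\Phi$ exists. It tends to zero along the sequence of Lemma 1 for $\mathcal K$, and hence along the common subsequence used for the first statement. Take the sequence of Lemma 1 for $\mathcal K'$, and substitute the common terms at their original indices. The result is weakly centered for $\mathcal K'$, with the smaller of the two constants. It is gradual because $y_0^{(k)}=2^{-k}$. The limit of $\Phi$ along it must be zero, although $\mathcal K'$ has a positive gap. This is a contradiction.

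□

In the first two statements, a program with zero gap and a program with positive gap produce identical iterates. They therefore rule out every indicator computed from $(c,\mathcal A)$ and the iterates, including one that uses the entire sequence.

## 5 Concluding Remarks

One gradual weakly centered sequence for one self-dual program determines feasibility, both optimal values and their attainment, for any conic convex program over a proper cone. No face has to be identified, and no second problem depends on the exact solution of a first. The program $(\tilde P)$ is a device for examining (P) and (D), and is not equivalent to either. The conclusions of [9] about the unaugmented embedding remain available if the two embeddings are followed side by side.

Our results concern what the iterates determine in the limit, and they are not a practical method. We give no convergence rate, and stage $i$ is reached only when $t$ is triply exponentially small in $i$. The cone $\mathcal W$ has a self-concordant barrier whose parameter is an absolute constant [11], but we have not given an efficient way to evaluate one.

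Finally, the cone $\mathcal K'$ in Theorem 4 need not be a semidefinite cone. That theorem limits methods intended for all proper cones, and says nothing against simpler augmentations for a restricted class.
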